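\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\FB}{\mathbb{F}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\FM}{\mathcal{F}}
\newcommand{\Voca}{\mathcal{W}}
\newcommand{\bP}{\bm{P}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{An Elementary Proof of Optimal Watermark Detection\\ Under Human Edits}
\author{Claude}
\date{Autonomous unpublished manuscript}

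\begin{document}
\maketitle

\begin{abstract}
Editing the output of a large language model erases part of its watermark. For the Gumbel-max watermark, Li, Ruan, Wang, Long and Su determined how much editing a detector based on pivotal statistics can tolerate. If a fraction $n^{-p}$ of the $n$ tokens keeps the watermark and the most likely token has probability $1-n^{-q}$, the detection boundary is $q+2p=1$, and their truncated goodness-of-fit test, Tr-GoF, attains it without knowing $p$ or $q$. We give a short, self-contained proof of this theorem. The boundary and the power of the test follow from two inequalities for a single token. The Type~I error, at the original threshold $(1+\delta)\log\log n$, is controlled by Doob's inequality and the law of large numbers, in place of an extreme-value theorem for empirical processes. The argument applies to every real value of the divergence parameter. We also give a short proof that Tr-GoF has the optimal Type~II error exponent, for every divergence parameter and every vanishing truncation level.
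\end{abstract}

\section{Introduction}

A language model can mark its output by tying the choice of each token to pseudorandom numbers that a verifier can later recompute. In Aaronson's Gumbel-max scheme \cite{aaronson}, the verifier obtains one p-value per token. These p-values are uniform for human writing and tend to be small for watermarked text \cite{framework}. Two effects weaken this evidence. A user who edits the text turns some of the p-values back into uniform ones, and a token that the model predicts almost with certainty carries little evidence to begin with.

Li et al.~\cite{source} quantified both effects. Suppose that each token keeps its watermark with probability $\eps_n\asymp n^{-p}$, and that the most likely token at each position has probability $1-\Delta_n$, where $\Delta_n\asymp n^{-q}$. Their main result, Theorems~4.1--4.3 of \cite{source}, says that no test based on the p-values works when $q+2p>1$, whereas the likelihood-ratio test and their adaptive test Tr-GoF both work when $q+2p<1$.

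Their proof has many components. For the boundary, it uses a Hellinger tensorization lemma for dependent data, estimates of a double sum over the vocabulary, an extreme-point argument, and moment bounds for the log-likelihood ratio. For Tr-GoF, it first analyzes Higher Criticism and then passes to other divergences through two comparison lemmas. The Type~I error is deduced from the limit theorem of Jager and Wellner \cite[Theorem~3.1]{jw}, which in turn rests on the extreme-value theory of the standardized empirical process \cite{eicker,jaeschke}. This paper shows that a much shorter argument suffices, even when the Type~I error bound is proved from scratch.

\subsection{Our Contributions}

\paragraph{The boundary from two one-token inequalities.}
A watermarked p-value has $\chi^2$-divergence $O(\Delta_n)$ from the uniform law, and it falls below $\Delta_n$ with a probability that exceeds $\Delta_n$ by a constant factor (Lemma~\ref{lem:token}). The first fact gives impossibility when $n\eps_n^2\Delta_n\to0$. The second, with Chebyshev's inequality, shows that counting the p-values below $\Delta_n$ succeeds when $n\eps_n^2\Delta_n\to\infty$. The likelihood-ratio test is at least as good as this count, and the Tr-GoF statistic is large whenever the count is large. Neither test needs a separate power calculation.

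\paragraph{An elementary bound under the null.}
The Kullback--Leibler version of the statistic is attained by the logarithm of a martingale with a mixing weight $\lambda$. This logarithm is concave in $\lambda$, so a grid of about $\log n$ weights captures it, and a union bound produces $\log\log n$ with the right constant (Lemma~\ref{lem:bj}). The law of large numbers then transfers the bound to all other divergences at once (Lemma~\ref{lem:transfer}).

\paragraph{Efficiency without restrictions on the divergence.}
For constant $\eps_n$ and $\Delta_n$, Theorem~4.5 of \cite{source} shows that Tr-GoF has the best possible Type~II error exponent when its divergence parameter $s$ lies in $(0,1)$ and its truncation level is zero. Appendix~A.7 there leaves open whether these conditions can be relaxed. We prove the result for all $s\in\RB$ and all truncation levels tending to zero, using Markov's inequality in place of a large-deviation theorem for boundary crossings.

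\subsection{Related Work}

The model, the test and the boundary are due to Li et al.~\cite{source}, who build on the framework of \cite{framework} and on sparse mixture detection \cite{dj}. We keep their idea of inspecting the empirical distribution function at the single point $\Delta_n$ and bounding its fluctuation by a martingale variance. Blanchet et al.~\cite{blanchet} extend the boundary and the adaptivity of Tr-GoF to polynomially growing vocabularies, which we do not consider. Lattimore \cite{lattimore} proposes a different detector for the Gumbel-max watermark, with problem-dependent guarantees.

The divergence statistics come from Jager and Wellner \cite{jw}. They include Higher Criticism ($s=2$) and the Berk--Jones statistic \cite{bj} ($s=1$). Ditzhaus \cite{ditzhaus} extended their null limit from $s\in[-1,2]$ to all real $s$, and D\"umbgen and Wellner \cite{dw} studied refined statistics using exponential inequalities. Our asymptotic null bound is a consequence of the limit theorem in \cite{ditzhaus}, so only its proof is new. Like \cite{jw,ditzhaus}, we compare divergences where the empirical and true distribution functions have ratio near one. Like \cite{ditzhaus}, we keep only one of the two terms of the divergence when bounding the power.

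The martingale in Lemma~\ref{lem:bj} is, after a change of parameter, the one in Reeve's proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality \cite{reeve}. Reeve combines it with a minimax lemma and a union bound over intervals to obtain a variance-adaptive band. We discretize the mixing weight and use concavity, which yields the Kullback--Leibler form directly. Geometric grids are standard in proofs of iterated-logarithm bounds, and our inequality has the same form as the one of Garivier and Capp\'e \cite{gc} for running means. For the efficiency theorem, the least-favorable distribution and the convexity behind it are from \cite{framework}, the converse is the usual Chernoff--Stein argument, and the classical precedent is Nikitin's analysis of the Smirnov test \cite{nikitin}.

\subsection{Organization of the Paper}

Section~\ref{sec:pre} recalls the watermark, and Section~\ref{sec:method} describes the testing problem and Tr-GoF. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discuss} discusses their scope. Appendix~\ref{app} contains complete proofs, which use no lemma from the papers cited above.

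\section{Preliminaries}\label{sec:pre}

\paragraph{The Gumbel-max watermark.}
The vocabulary $\Voca$ has a fixed size $V\ge2$. Given a next-token prediction (NTP) distribution $\bP=(P_w)_{w\in\Voca}$ and a vector $\zeta=(U_w)_{w\in\Voca}$ of independent uniform variables on $(0,1)$, the decoder outputs
\[
\mathcal S(\bP,\zeta)=\arg\max_{w}\frac{\log U_w}{P_w}.
\]
Here and in all sums over tokens, those with $P_w=0$ are omitted. We write $\Delta(\bP)=1-\max_wP_w$, so that $0\le\Delta(\bP)\le1-1/V$.

\paragraph{The pivotal statistic.}
For an observed token $w$, the verifier computes $Y=U_w$ and the p-value $\rp=1-Y$. If the token is independent of $\zeta$, then $Y$ is uniform. Suppose instead that it comes from the decoder. Given $U_w=y$, token $w$ is chosen when $U_v\le y^{P_v/P_w}$ for all $v\ne w$, which has probability $y^{1/P_w-1}$. Hence $Y$ has density and distribution function
\begin{equation}\label{eq:f}
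f_{\bP}(y)=\sum_w y^{1/P_w-1},\qquad F_{\bP}(y)=\sum_wP_w\,y^{1/P_w},\qquad 0<y\le1.
\end{equation}

\section{Method}\label{sec:method}

\subsection{Problem Formulation}

The verifier observes $\rp_1,\dots,\rp_n$, and a test is a function of these p-values. Under $H_0$ they are independent and uniform on $(0,1)$. The alternative $H_1$ is the edit model of \cite[Assumption~4.1]{source}.

\begin{asmp}\label{asmp}
Under $H_1$, let $\FM_{t-1}$ be the history before position $t$, which includes the NTP distribution $\bP_t$. The vector $\zeta_t$ is independent of $\FM_{t-1}$. With probability $\eps_n\in(0,1]$, independently of $\FM_{t-1}$ and $\zeta_t$, the token at position $t$ is $\mathcal S(\bP_t,\zeta_t)$. Otherwise it is drawn from $\bP_t$ independently of $\zeta_t$.
\end{asmp}

The distributions $\bP_t$ may be random and may depend on the past in any way. We use the assumption only through its consequence that, given $\FM_{t-1}$, the p-value $\rp_t$ has density $g_{\bP_t}$, where
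\begin{equation}\label{eq:g}
g_{\bP}(r)=1-\eps_n+\eps_nf_{\bP}(1-r),\qquad 0\le r<1.
\end{equation}
We write $\PB_0$ and $\PB_1$ for the two probability measures, and $L_n$ for the joint density of the p-values under $H_1$. The likelihood-ratio test rejects when $L_n>1$. Its sum of Type~I and Type~II errors is $\int\min\{L_n,1\}=1-\TV_n$, where $\TV_n=\frac12\int|L_n-1|$, and no test has a smaller sum.

\subsection{The Tr-GoF Detection Method}

For $s\in\RB$, the function $\phi_s$ of \cite{jw} is determined on $(0,\infty)$ by
\[
\phi_s(1)=\phi_s'(1)=0,\qquad \phi_s''(x)=x^{s-2}.
\]
It is nonnegative, decreasing on $(0,1]$ and increasing on $[1,\infty)$. For $u,v\in(0,1)$, put
\[
K_s(u,v)=v\,\phi_s\Big(\frac uv\Big)+(1-v)\,\phi_s\Big(\frac{1-u}{1-v}\Big).
\]
In particular, $K_1(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. Let $K_s^+(u,v)=K_s(u,v)$ if $0<v<u<1$, and let $K_s^+(u,v)=0$ otherwise.

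Let $\FB_n$ be the empirical distribution function of the p-values and $\rp_{(1)}<\dots<\rp_{(n)}$ their order statistics. Given a truncation level $c_n^+\ge0$, let $\rp^+$ be the largest p-value not exceeding $c_n^+$, or $0$ if there is none. For a fixed $\delta>0$, Tr-GoF rejects $H_0$ when
\begin{equation}\label{eq:test}
nS_n^+(s)\ge(1+\delta)\log\log n,\qquad\text{where}\quad S_n^+(s)=\sup_{\rp^+\le r<1}K_s^+(\FB_n(r),r).
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}

Assumption~\ref{asmp} is in force throughout. The numbers $\Delta_n>0$ are deterministic, and conditions on $\bP_t$ are required to hold almost surely for all $t\le n$.

\subsection{Detectability}

Detectability is governed by $n\eps_n^2\Delta_n$. About $n\Delta_n$ p-values lie below $\Delta_n$ under the null. The watermark adds on the order of $n\eps_n\Delta_n$ more, and this must exceed the noise level $\sqrt{n\Delta_n}$.

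\begin{thm}[Detectability]\label{thm:detect}
\leavevmode
\begin{enumerate}[\rm(a)]
\item If $\Delta(\bP_t)\le\Delta_n$, then $\TV_n\le\frac12\big(\exp(Vn\eps_n^2\Delta_n)-1\big)^{1/2}$.
\item If $\Delta(\bP_t)\ge\Delta_n$, then the sum of the two errors of the likelihood-ratio test is at most $128V^3/(n\eps_n^2\Delta_n)$.
\end{enumerate}
\end{thm}

\subsection{Adaptive Optimality}

Tr-GoF reaches the same threshold up to a factor $\log\log n$.

\begin{thm}[Adaptivity]\label{thm:adapt}
Fix $s\in\RB$ and $\delta>0$.
\begin{enumerate}[\rm(a)]
\item For any truncation levels $c_n^+$, the Type~I error of the test \eqref{eq:test} tends to $0$.
\item If $\Delta(\bP_t)\ge\Delta_n$, if $c_n^+\le\Delta_n$ for all large $n$, and if $n\eps_n^2\Delta_n/\log\log n\to\infty$, then its Type~II error tends to $0$.
\end{enumerate}
\end{thm}

The next corollary contains Theorems~4.1--4.3 of \cite{source}, including the stronger forms restated in Appendices~A.2 and~A.5 of that paper, where $s\in[-1,2]$.

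\begin{cor}[The boundary $q+2p=1$]\label{cor}
Let $\eps_n\asymp n^{-p}$ and $\Delta_n\asymp n^{-q}$ with $p,q\in[0,1]$.
\begin{enumerate}[\rm(a)]
\item If $p>1/2$, or if $q+2p>1$ and $\Delta(\bP_t)\le\Delta_n$, then $\TV_n\to0$. The sum of the two errors of any test therefore tends to $1$.
\item If $q+2p<1$ and $\Delta(\bP_t)\ge\Delta_n$, then the sum of the two errors tends to $0$ for the likelihood-ratio test. The same holds for Tr-GoF with any $s\in\RB$, any $\delta>0$ and any $0\le c_n^+\le\max\{\Delta_n,1/n\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Apply the two theorems with $n\eps_n^2\Delta_n\asymp n^{1-2p-q}$. For $p>1/2$, use Theorem~\ref{thm:detect}(a) with $\Delta_n$ replaced by $1$. In part (b) we have $q<1$, so $1/n\le\Delta_n$ for large $n$.
\end{proof}

\subsection{Optimal Efficiency Rate}

Now let $\eps_n=\eps$ be constant and fix $\Delta\in(0,1-1/V]$. Let $\bP^\star$ have $\lfloor1/(1-\Delta)\rfloor$ entries equal to $1-\Delta$, with any remaining mass on one further token. Define
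\[
D=-\int_0^1\log g_{\bP^\star}(r)\rd r,
\]
the Kullback--Leibler divergence of the uniform law relative to $g_{\bP^\star}$. For an acceptance region $A_n$, let $\beta(A_n)$ be the supremum of $\PB_1(A_n)$ over all alternatives with $\Delta(\bP_t)\ge\Delta$.

\begin{thm}[Efficiency]\label{thm:rate}
Let $\alpha\in(0,1)$, and let $A_n$ be acceptance regions with $\PB_0(A_n)\ge1-\alpha$.
\begin{enumerate}[\rm(a)]
\item $\liminf_n n^{-1}\log\beta(A_n)\ge-D$.
\item If $A_n=\{S_n^+(s)\le\gamma_n\}$ with $s\in\RB$, $c_n^+\to0$ and $\gamma_n\to0$, then $n^{-1}\log\beta(A_n)\to-D$.
\end{enumerate}
\end{thm}

The level-$\alpha$ critical values of $S_n^+(s)$ tend to $0$ by Theorem~\ref{thm:adapt}(a). Hence Theorem~\ref{thm:rate} contains Theorem~4.5 of \cite{source}.

\section{Discussion}\label{sec:discuss}

The proof uses little of the Gumbel-max scheme. Theorems~\ref{thm:detect} and~\ref{thm:adapt} depend on it only through the bounds of Lemma~\ref{lem:token}, so they carry over to any watermark whose p-values obey bounds of that form. The null analysis is short because it establishes only the upper bound that the test requires. It does not recover the limiting distribution found in \cite{jw,ditzhaus}.

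As in \cite{source}, the vocabulary is fixed and the impossibility statements concern tests based on the pivotal statistics. We have not optimized the dependence on $V$. We also have not revisited the separate result of \cite[Theorem~4.4]{source} on the suboptimality of sum-based rules.

\appendix
\section{Proofs of the Theoretical Guarantees}\label{app}

We abbreviate $\eps_n$ to $\eps$ and write $x_+=\max\{x,0\}$. The p-values have a joint density, so we may assume that they are distinct and lie in $(0,1)$.

\subsection{Proof of Theorem~\ref{thm:detect}}

\begin{lem}[One token]\label{lem:token}
For every $\bP$, we have $(1-r)^{V-1}\le g_{\bP}(r)\le V$ on $[0,1)$, and
\begin{align}
\int_0^1g_{\bP}^2&\le1+V\eps^2\Delta(\bP),\label{eq:chi}\\
\int_0^rg_{\bP}&\ge r\Big(1+\frac{\eps}{4V}\Big)\qquad\text{for }0<r\le\Delta(\bP).\label{eq:tail}
\end{align}
\end{lem}

\begin{proof}
Let $w^*$ be a most likely token and put $d=\Delta(\bP)$. Every term of $f_{\bP}(y)$ in \eqref{eq:f} is at most $1$, and the term of $w^*$ is at least $y^{V-1}$. This gives the pointwise bounds.

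Let $b(y)=\sum_{w\ne w^*}y^{1/P_w-1}$, so that $\int_0^1b=d$. Since $f_{\bP}\le1+b$ and $f_{\bP}\le V$, we have $f_{\bP}^2\le f_{\bP}+Vb$. Thus $\int f_{\bP}^2\le1+Vd$, and \eqref{eq:chi} follows from $\int g_{\bP}^2=1+\eps^2(\int f_{\bP}^2-1)$.

For \eqref{eq:tail}, put $y=1-r$, so that $y\ge1/V$. Each $w\ne w^*$ has $P_w\le\min\{1/2,d\}$, and hence $1/P_w-1\ge1/(2d)$. As $\re^{-x}\le1-x/2$ on $[0,1]$, this gives $y^{1/P_w-1}\le\re^{-r/(2d)}\le1-r/(4d)$. Dropping the nonnegative term of $w^*$, we obtain
\[
\int_0^rg_{\bP}-r=\eps\big(y-F_{\bP}(y)\big)=\eps y\sum_wP_w\big(1-y^{1/P_w-1}\big)\ge\frac{\eps}{V}\cdot d\cdot\frac r{4d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
(a) Given $\rp_1,\dots,\rp_{t-1}$, the density of $\rp_t$ is an average of densities $g_{\bP}$ with $\Delta(\bP)\le\Delta_n$. By Jensen's inequality and \eqref{eq:chi}, its square has integral at most $1+V\eps^2\Delta_n$. The joint density $L_n$ is the product of these conditional densities. Integrating out the variables from last to first gives $\int L_n^2\le(1+V\eps^2\Delta_n)^n$. Finally, $2\TV_n\le(\int L_n^2-1)^{1/2}$ by Cauchy--Schwarz.

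(b) Put
\begin{equation}\label{eq:event}
r=\Delta_n,\qquad\eta=\frac{\eps}{8V},\qquad E_n=\{\FB_n(r)\ge r(1+\eta)\}.
\end{equation}
By Lemma~\ref{lem:token}, $\pi_t=\PB_1(\rp_t\le r\mid\FM_{t-1})$ lies between $r(1+2\eta)$ and $Vr$. The martingale differences $\one_{\rp_t\le r}-\pi_t$ are orthogonal, so their sum has mean zero and variance at most $nVr$. Outside $E_n$, this sum is less than $-nr\eta$. Under $H_0$, the count $n\FB_n(r)$ has mean $nr$ and variance at most $nr$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:count}
\PB_0(E_n)+\PB_1(E_n^c)\le\frac{1+V}{nr\eta^2}\le\frac{128V^3}{n\eps^2\Delta_n}.
\end{equation}
The likelihood-ratio test does at least as well as the test that rejects on $E_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}

\paragraph{Type II error.}
Let $\kappa_s=\frac12\min\{1,2^{s-2}\}$. Since $\phi_s''\ge2\kappa_s$ on $[1,2]$, we have $\phi_s(1+\eta)\ge\kappa_s\eta^2$ for $0<\eta\le1$. Keeping only the first term of $K_s$, we see that for such $\eta$ and for $r>0$,
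\begin{equation}\label{eq:lower}
r\ge c_n^+\quad\text{and}\quad r(1+\eta)\le\FB_n(r)<1\qquad\Longrightarrow\qquad S_n^+(s)\ge\kappa_sr\eta^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(b)]
Take $r$, $\eta$ and $E_n$ from \eqref{eq:event}. Then $\PB_1(E_n)\to1$ by \eqref{eq:count}. Since $r\le1-1/V$, the pointwise lower bound in Lemma~\ref{lem:token} gives $\PB_1(\rp_t>r\mid\FM_{t-1})\ge V^{-V-1}$, so $\PB_1(\FB_n(r)=1)\le(1-V^{-V-1})^n\to0$. By \eqref{eq:lower}, with probability tending to one,
\[
nS_n^+(s)\ge\frac{\kappa_s}{64V^2}\,n\eps^2\Delta_n,
\]
and the right side eventually exceeds $(1+\delta)\log\log n$.
\end{proof}

\paragraph{Type I error.}
We have $x\phi_s(1/x)=\phi_{1-s}(x)$, because both sides have second derivative $x^{-1-s}$ and vanish to second order at $1$. Hence
\begin{equation}\label{eq:dual}
K_s(u,v)=u\,\phi_{1-s}\Big(\frac vu\Big)+(1-u)\,\phi_{1-s}\Big(\frac{1-v}{1-u}\Big).
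\end{equation}
Both terms decrease as $v$ increases to $u$. Since $\FB_n=k/n$ on $[\rp_{(k)},\rp_{(k+1)})$, it follows that
\begin{equation}\label{eq:Z}
nS_n^+(s)\le Z_n(s):=\max_{1\le k<n}nK_s^+\big(k/n,\rp_{(k)}\big).
\end{equation}
We bound $Z_n(1)$ first and then compare $Z_n(s)$ with it.

\begin{lem}[The case $s=1$]\label{lem:bj}
For $n\ge2$ and $z>1$, we have $\PB_0(Z_n(1)\ge z)\le\lceil z\log(2n)\rceil\,\re^{1-z}$.
\end{lem}

\begin{proof}
For $0\le\lambda<1$ and $0<r\le1$, let
\[
M_\lambda(r)=\prod_{t=1}^n\Big(1-\lambda+\frac{\lambda}{r}\one_{\rp_t\le r}\Big).
\]
Given the values $\max\{\rp_t,r\}$, $t\le n$, the p-values not exceeding $r$ are independent and uniform on $(0,r)$. So, as $r$ decreases, $M_\lambda(r)$ is a positive martingale starting from $M_\lambda(1)=1$. Doob's maximal inequality, applied on finite sets of $r$ and extended by right-continuity, gives
\begin{equation}\label{eq:doob}
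\PB_0\Big(\sup_r\log M_\lambda(r)\ge x\Big)\le\re^{-x}.
\end{equation}

Suppose that $Z_n(1)\ge z$, with the maximum attained at $u=k/n$ and $v=\rp_{(k)}<u$. Choose $\lambda=(u-v)/(1-v)\in(0,1)$. Then $k$ factors of $M_\lambda(v)$ equal $u/v$ and the others equal $(1-u)/(1-v)$, so
\[
\log M_\lambda(v)=nK_1(u,v)\ge z.
\]
Moreover, $\lambda>1/(2n)$. Otherwise $u-v\le\lambda\le u/2$, so $v\ge u/2$ and $\log M_\lambda(v)\le k(u-v)/v\le2n\lambda\le1<z$.

Put $\rho=1-1/z$ and $J=\lceil z\log(2n)\rceil$. As $\rho^J\le1/(2n)$, there is $j\in\{1,\dots,J\}$ with $\rho^j\le\lambda<\rho^{j-1}$. The function $a\mapsto\log M_a(v)$ is concave and vanishes at $0$, so
\[
\log M_{\rho^j}(v)\ge\frac{\rho^j}{\lambda}\log M_\lambda(v)\ge\rho z=z-1.
\]
Now sum \eqref{eq:doob} over the $J$ deterministic weights $\rho,\dots,\rho^J$.
\end{proof}

\begin{lem}[All other $s$]\label{lem:transfer}
Fix $s\in\RB$ and $\theta>1$. Then $Z_n(s)\le\theta Z_n(1)+R_n$, where $R_n$ is bounded in probability under $H_0$.
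\end{lem}

\begin{proof}
The function $\psi=(\phi_{1-s}-\theta\phi_0)_+$ is continuous on $(0,\infty)$. It vanishes on a neighborhood $I$ of $1$, because $\phi_{1-s}(x)/\phi_0(x)\to1$ as $x\to1$. By \eqref{eq:dual}, the stated inequality holds with
\[
R_n=\max_{1\le k<n}k\,\psi\Big(\frac{n\rp_{(k)}}{k}\Big)+\max_{1\le k<n}k\,\psi\Big(\frac{n(1-\rp_{(n-k)})}{k}\Big).
\]
Let $\Gamma_k$ be the partial sums of a sequence of independent standard exponential variables. The order statistics of $n$ independent uniform variables have the joint law of $(\Gamma_k/\Gamma_{n+1})_{k\le n}$. We apply this to the $\rp_t$, and also to the $1-\rp_t$, of which $1-\rp_{(n-k)}$ is the $(k+1)$st smallest. The two maxima thus have the laws of
\[
\max_{1\le k<n}k\,\psi\Big(\frac{\Gamma_{k+i}}{k}\cdot\frac{n}{\Gamma_{n+1}}\Big),\qquad i=0,1,
\]
respectively. By the strong law of large numbers, there is almost surely a $k_0$ such that the argument of $\psi$ lies in $I$ whenever $n>k\ge k_0$. All these terms are zero. Each of the finitely many terms with $k<k_0$ converges to $k\psi(\Gamma_{k+i}/k)<\infty$ as $n\to\infty$. So the displayed maxima are almost surely bounded in $n$, and $R_n$ is bounded in probability.
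\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(a)]
Write $\ell_n=\log\log n$ and choose $\theta>1$ with $\theta^2<1+\delta$. By \eqref{eq:Z} and Lemma~\ref{lem:transfer}, the Type~I error is at most
\[
\PB_0\big(Z_n(1)\ge\theta\ell_n\big)+\PB_0\big(R_n\ge(1+\delta-\theta^2)\ell_n\big).
\]
The first term is $O(\ell_n(\log n)^{1-\theta})$ by Lemma~\ref{lem:bj}, and the second tends to $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $h=-\log g_{\bP^\star}$ and $H_n=\sum_{t=1}^nh(\rp_t)$. The function $h$ is continuous and nondecreasing on $[0,1)$. By Lemma~\ref{lem:token}, it is bounded below and integrable, and $\int_0^1h=D$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Take the alternative with $\bP_t\equiv\bP^\star$, for which $L_n=\re^{-H_n}$. For every $\eta>0$, the law of large numbers gives
\[
\beta(A_n)\ge\re^{-n(D+\eta)}\,\PB_0\big(A_n\cap\{H_n\le n(D+\eta)\}\big)\ge\re^{-n(D+\eta)}\big(1-\alpha-o(1)\big).
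\]

(b) Suppose that $\Delta(\bP)\ge\Delta$. The $j$ largest entries of $\bP$ sum to at most $\min\{j(1-\Delta),1\}$, with equality for $\bP^\star$. That is, $\bP^\star$ majorizes $\bP$. Karamata's inequality states that then $\sum_w\varphi(P_w)\le\sum_w\varphi(P_w^\star)$ for every convex $\varphi$. For $0<y<1$, the function $\varphi(x)=xy^{1/x}$, with $\varphi(0)=0$, is convex because $\varphi''(x)=y^{1/x}(\log y)^2/x^3$. Hence $F_{\bP}\le F_{\bP^\star}$, so a p-value with density $g_{\bP}$ is stochastically no larger than one with density $g_{\bP^\star}$. Since $h$ is nondecreasing, $\int\re^hg_{\bP}\le\int\re^hg_{\bP^\star}=1$. Successive conditioning now gives
\begin{equation}\label{eq:mgf}
\EB_1\re^{H_n}\le1\qquad\text{for every alternative with }\Delta(\bP_t)\ge\Delta.
\end{equation}

Fix $\eta\in(0,1)$ with $V\eta\le\re^{-D}$. Take $n$ so large that $c_n^+\le\eta$, $1/n\le\eta$ and $\gamma_n<\kappa_s\eta^3$. On $A_n\cap\{\rp_{(n)}>\eta\}$ we must have $\rp_{(k)}\ge k/n-2\eta$ for all $k<n$. Indeed, if this failed for some $k$, then $r=\max\{\rp_{(k)},\eta\}$ would satisfy $r+\eta\le k/n\le\FB_n(r)<1$, and \eqref{eq:lower} would give $S_n^+(s)\ge\kappa_s\eta^3>\gamma_n$. Using $\rp_{(n)}\ge\rp_{(n-1)}$, we get $\rp_{(k)}\ge(k/n-3\eta)_+$ for all $k\le n$. By the monotonicity of $h$, on this event
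\[
\frac{H_n}{n}\ge D_\eta:=\int_0^1h\big((r-3\eta)_+\big)\rd r,
\]
and $D_\eta\le D$. Also $\PB_1(\rp_{(n)}\le\eta)\le(V\eta)^n$, because $g_{\bP}\le V$. Markov's inequality and \eqref{eq:mgf} yield
\[
\beta(A_n)\le\re^{-nD_\eta}+(V\eta)^n\le2\re^{-nD_\eta}.
\]
As $\eta\downarrow0$, monotone convergence gives $D_\eta\uparrow D$. Together with part (a), this proves the claim.
\end{proof}

\end{document}
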